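# Mixture Decomposition of Binary Distributions using a Parity Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Montúfar's theorem that mixtures of $m$ independent distributions contain all distributions on $\{0,1\}^N$ exactly when $m\ge 2^{N-1}$. Necessity comes from a one-line estimate: in such a mixture, the probability of even parity exceeds that of odd parity by at most the mass of the $m$ most likely points. This excludes exact and approximate representations at once. We also show, without polytope theory, that $\max\{2,2^{N-2k+1}\}$ components from the closure of the $k$-interaction family suffice to represent any distribution of $N$ binary variables, for $1\le k\le N$.

## 1 Introduction

A mixture model builds complicated distributions as weighted averages of simple ones. How many terms are needed to reach every distribution? For independent components on $\{0,1\}^N$ the answer is $2^{N-1}$. This is the main result of G. Montúfar (2010), Theorems 9 and 11. With fewer components, a distribution whose support is the set $Z$ of vectors of even parity cannot even be approximated arbitrarily well.

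Sufficiency amounts to conditioning on $N-1$ variables, and we keep that argument. The proofs of necessity known to us are of two kinds.

The first works with supports. One determines the supports of independent distributions, deduces that those contained in $Z$ are single points, and counts. Montúfar (2010, 2013) does this through the faces of the marginal polytope. The most economical version, in terms of nonnegative tensors, is in B. Alexeev et al. (2011), Section 7. Since the argument needs exact zeros, the statement about approximations takes a further step, the compactness of the mixture model.

The second works with modes, see Montúfar & Morton (2015) and T. Sumi et al. (2018). One shows that each component has at most one strict local maximum. One then compares each point of $Z$ with its neighbors to show that it is the local maximum of some component.

Here we evaluate one expectation, that of the parity $(-1)^{x_1+\dots+x_N}$. As a small example, take two independent bits which equal $0$ with probabilities $a,b\ge\frac12$. The expected parity is $(2a-1)(2b-1)$, which is at most the largest point probability $ab$. The distribution $\frac12(\delta_{00}+\delta_{11})$ has expected parity $1$ and largest point probability $\frac12$, so it is far from independent.

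The same computation works for all $N$ and $m$. It uses only the distributive law and the inequality $|a-b|\le\max\{a,b\}$ for $a,b\ge0$. No description of supports, comparison of neighbors or compactness is needed. The earlier proofs are already short, so the saving in length is modest. What we gain is that one inequality replaces all their steps and also gives an explicit approximation error.

The saving is larger for components with interactions of order $k$. The bounds in Theorems 15 and 18 of Montúfar (2010) draw on a long characterization of simplex faces and on theorems of T. Kahle (2010), A. Brøndsted (1983) and M. Develin (2004). We obtain a stronger bound by truncating polynomials.

The ingredients have precedents. The product formula for the expected parity is classical, see R. Gallager (1962). Testing a nonnegative decomposition against a signed function is the hyperplane separation method, which T. Rothvoss (2014) attributes to S. Fiorini. For tensors see Fawzi & Parrilo (2016) and, with parity constraints, F. Part (2026). Selecting a most likely point of each component comes from the proofs by modes.

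## 2 Preparations

Let $N\ge1$ and $\mathcal X=\{0,1\}^N$. Write $|x|=x_1+\dots+x_N$ and $Z=\{x:|x|\text{ is even}\}$, so that $|Z|=2^{N-1}$. The strictly positive distributions on $\mathcal X$ form the set $\mathcal P$, whose closure $\overline{\mathcal P}$ is the set of all distributions. For $S\subseteq\mathcal X$ put $p(S)=\sum_{x\in S}p(x)$.

For $1\le k\le N$, let $V_k$ be the space of functions on $\mathcal X$ given by polynomials of degree at most $k$. The $k$-interaction family and its mixture models are

$$\mathcal E^k=\{p\in\mathcal P:\log p\in V_k\},\qquad 
\mathcal M^k_m=\Big\{\sum_{j=1}^m\alpha_jf_j:\ f_j\in\overline{\mathcal E^k},\ \alpha_j\ge0,\ \sum_j\alpha_j=1\Big\}.$$

The family $\mathcal E^1$ consists of the products of $N$ strictly positive distributions on $\{0,1\}$. Its closure consists of all products of $N$ distributions on $\{0,1\}$, that is, of the independent distributions.

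## 3 Mixture Decompositions

### Mixtures from the independence model

**Theorem 1. (Number of independent components, Montúfar 2010)** *We have $\mathcal M^1_m=\overline{\mathcal P}$ if and only if $m\ge2^{N-1}$. Moreover, a distribution whose support is a subset of $Z$ with more than $m$ points is neither an element of $\mathcal M^1_m$ nor a limit of such elements.*

*Proof of Theorem 1.* For sufficiency, write any distribution $p$ as

$$p(x)=\sum_{y\in\{0,1\}^{N-1}}\delta_{y_1}(x_1)\cdots\delta_{y_{N-1}}(x_{N-1})\,p(y,x_N).\tag{1}$$

Each of the $2^{N-1}$ summands is a nonnegative multiple of an independent distribution. The multipliers add up to $p(\mathcal X)=1$.

For necessity, let $p=\sum_{j=1}^m\alpha_jf_j\in\mathcal M^1_m$ with $f_j(x)=\prod_if_{ji}(x_i)$, and let $z_j$ be a point where $f_j$ is largest. Then

$$\sum_x(-1)^{|x|}p(x)\;=\;\sum_j\alpha_j\prod_i\big(f_{ji}(0)-f_{ji}(1)\big)\;\le\;\sum_j\alpha_jf_j(z_j)\;\le\;\max_{|S|\le m}p(S).\tag{2}$$

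The equality is the distributive law. The first inequality is $|a-b|\le\max\{a,b\}$, applied to each factor. For the second, take $S=\{z_1,\dots,z_m\}$ and use $f_j(z_j)\le f_j(S)$.

Both ends of (2) are continuous in $p$, so the inequality between them also holds for limits. For a distribution concentrated on $Z$ the left end equals $1$, so at most $m$ points carry all the mass. A distribution with support $Z$ therefore requires $m\ge2^{N-1}$. □

This completes the proof of the main theorem. Both ends of (2) are $1$-Lipschitz in the $\ell_1$-norm, so we can also read off the approximation error.

**Corollary 2.** *If $q$ is a distribution with $q(Z)=1$, then every $p\in\mathcal M^1_m$ satisfies*

$$\|p-q\|_1\ge\tfrac12\Big(1-\max_{|S|\le m}q(S)\Big).$$

### Mixtures from more general models

Formula (1) splits $\mathcal X$ into the edges $\{y\}\times\{0,1\}$. For larger $k$ we replace the point $y$ by a Hamming ball. Write $x'=(x_1,\dots,x_{N-1})$, let $d$ be the Hamming distance, and for $c\in\{0,1\}^{N-1}$ set

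$$B_c=\{x\in\mathcal X: d(x',c)\le k-1\}.$$

Interpolation on Hamming balls was used by Montúfar & Morton (2017) to compute dimensions of mixture models. We combine it with a function that penalizes the points outside $B_c$, as Montúfar (2013), Example 6, does for cylinder sets.

**Lemma 3. (Truncation)** *Let $1\le k\le N$ and $c\in\{0,1\}^{N-1}$. There is a function $h_c\in V_k$ with nonnegative integer values and zero set $B_c$. There is also a linear map $L_c:\mathbf R^{\mathcal X}\to V_k$ such that $L_cu=u$ on $B_c$ for all $u$.*

*Proof of Lemma 3.* The substitutions $x_i\mapsto1-x_i$ preserve $V_k$, so we may assume $c=0$. Take $h_0(x)=\binom{|x'|}{k}$. Every function $u$ on $\mathcal X$ is given by a unique multilinear polynomial. Define $L_0u$ by deleting the monomials of degree greater than $k$. These monomials vanish on $B_0$, because a point of $B_0$ has at most $k$ ones. □

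**Theorem 4. (Components with interactions of order $k$)** *Let $1\le k\le N$. Suppose that every word in $\{0,1\}^{N-1}$ is within distance $k-1$ of a word in $C\subseteq\{0,1\}^{N-1}$. Then every $p\in\mathcal P$ is a mixture of $|C|$ elements of $\mathcal E^k$, and $\mathcal M^k_{|C|}=\overline{\mathcal P}$. In particular,*

$$\mathcal M^k_m=\overline{\mathcal P}\quad\text{whenever}\quad m\ge\max\{2,\,2^{N-2k+1}\}.$$

*Proof of Theorem 4.* Define a smooth map $F:\mathbf R^{\mathcal X}\times\mathbf R\to\mathbf R^{\mathcal X}$ by

$$F(u,s)=\sum_{c\in C}s^{h_c}\exp(L_cu),$$

where the operations are pointwise and $0^0=1$. By Lemma 3 we have $F(u,0)=n\,e^u$, where $n(x)\ge1$ counts the $c\in C$ with $x\in B_c$.

Given $p\in\mathcal P$, put $u_0=\log(p/n)$. Then $F(u_0,0)=p$, and the derivative in $u$ at this point is the invertible matrix $\operatorname{diag}(p)$. The implicit function theorem gives $F(u,s)=p$ for some $u$ and some $s>0$. Each summand then equals $\exp(L_cu+h_c\log s)$, a positive multiple of an element of $\mathcal E^k$. This is the required mixture. The compact set $\mathcal M^k_{|C|}$ thus contains $\mathcal P$, and hence $\overline{\mathcal P}$.

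If $N\ge2k$, let $C$ consist of the $2^{N-2k+1}$ words whose first $2k-1$ entries agree. Any word is moved into $C$ by setting these entries to their majority value, which changes at most $k-1$ of them. If $N<2k$, the constant words suffice for the same reason. □

To compare with the earlier bounds, put $K=2^k-1$. Our bound is then $\max\{2,\,2^{N+1}/(K+1)^2\}$.

- Theorem 15 of Montúfar (2010) requires $m\ge2^N/K$. Theorem 16 of Montúfar (2013) requires $m\ge2^{N-1}/K$, for $k<N$. For integer $m$ each condition implies ours, since it forces $m>1$ and since $(K+1)^2\ge4K$.

- Theorem 18 of Montúfar (2010) requires $m\ge 2^N/K-\lfloor\eta/(2K-1)\rfloor+2$, where $\eta=\sum_{j=1}^k\binom Nj<2^N$. For $k=1$ this bound is $2^N-N+2\ge2^{N-1}+2$. For $k\ge2$ it is at least
$$2+2^N\frac{K-1}{K(2K-1)}\;\ge\;2+\frac{2^{N+1}}{(K+1)^2},$$
because $(K-1)(K+1)^2-2K(2K-1)=K^2(K-3)+K-1>0$. So this condition also implies ours.

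## 4 Concluding Remarks

- Formulas (1) and (2) make up the whole proof of the main theorem, including the statement about approximations.

- The estimate (2) extends to variables with values in $\mathbf Z/r\mathbf Z$. For an independent $f$ and any residue $c$ we claim that $2f(\sum_ix_i=c)-1\le\max f$. This is clear for $N=1$. For $f(x)=g(x')\varphi(x_N)$ the left side equals
$$\sum_a\varphi(a)\Big(2g\big(\textstyle\sum_{i<N}x_i=c-a\big)-1\Big).$$
At most one bracket is positive, and by induction it is at most $\max g$, which proves the claim. Summing over components gives $2p(\sum_ix_i=0)-1\le\max_{|S|\le m}p(S)$. This recovers the known lower bound $r^{N-1}$, see Alexeev et al. (2011) and Sumi et al. (2018).

- By Lemmas 3 and 5, the sets $B_c$ correspond to simplex faces of the marginal polytope. So the bound of Theorem 4 also holds for the number of simplex faces needed to cover its vertices. For $N=4$ and $k=2$, the two sets $B_{000}$ and $B_{111}$ cover $\mathcal X$. This corrects the count of three in Example 9 of the arXiv version of Montúfar (2013).

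- We do not claim that Theorem 4 is optimal for $k\ge2$.

## Appendix

The theorems above do not use the characterization of S-sets, Lemma 7 of Montúfar (2010). It has the longest proof in that paper, so we add a direct argument, which avoids toric equations and the moment map.

Let $V\subseteq\mathbf R^{\mathcal X}$ be a linear space containing the constants, and let $\mathcal E=\{p\in\mathcal P:\log p\in V\}$. A nonempty set $\mathcal Y\subseteq\mathcal X$ is an *S-set* if $\overline{\mathcal E}$ contains all distributions with support $\mathcal Y$. Being closed, $\overline{\mathcal E}$ then also contains all distributions supported on subsets of $\mathcal Y$.

**Lemma 5. (S-sets, Montúfar 2010)** *A nonempty set $\mathcal Y$ is an S-set if and only if both of the following hold:*

*(a) every function on $\mathcal Y$ extends to an element of $V$;*

*(b) some $h\in V$ vanishes on $\mathcal Y$ and is positive elsewhere.*

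Suppose $V$ is the row span of a matrix with columns $A_x$ and with a row of ones. Then (b) says that $\mathcal Y$ indexes exactly the columns on some face of $\operatorname{conv}\{A_x\}$. Condition (a) says that these columns are affinely independent, so that they are the vertices of a simplex face.

*Proof of Lemma 5.* Assume (a) and (b), and let $p$ have support $\mathcal Y$. Choose $g\in V$ equal to $\log p$ on $\mathcal Y$. Then $e^{g-th}\to p$ as $t\to\infty$, and normalizing shows that $p\in\overline{\mathcal E}$.

Conversely, let $\mathcal Y$ be an S-set. For any $p$ with support $\mathcal Y$ there are $g_n\in V$ with $e^{g_n}\to p$. The space of restrictions $V|_{\mathcal Y}$ is closed, so it contains $\log(p|_{\mathcal Y})=\lim g_n|_{\mathcal Y}$. Every function on $\mathcal Y$ has this form up to an additive constant, which proves (a).

Now fix one such sequence $g_n$, and use (a) to choose a linear extension map $L:\mathbf R^{\mathcal Y}\to V$. The function $L(g_n|_{\mathcal Y})-g_n\in V$ vanishes on $\mathcal Y$. Its first term converges, while $g_n\to-\infty$ outside $\mathcal Y$. For large $n$ it therefore satisfies (b). □
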